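# On the second conjugate of the maximum of two convex functions: a direct proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f,g$ be proper convex functions on a normed vector space $X$. The formula $(f\vee g)^{**}=f^{**}\vee g^{**}$ is known to hold on the bidual in two cases: when $X$ is complete, $f,g$ are lower semicontinuous and the Attouch–Brézis condition is satisfied (Fitzpatrick and Simons), and when $f$ is continuous at a point of $\operatorname{dom}f\cap\operatorname{dom}g$ and the lower semicontinuous hull of $g$ is proper. We give one short proof for both cases. It uses only standard consequences of the Hahn–Banach theorem and, in the first case, Baire's theorem. No duality theorem for a pair of functions and no formula for $(f\vee g)^*$ is needed.

**Keywords** Biconjugate · Bidual · Convex function · Maximum of convex functions · Attouch–Brézis condition

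**Mathematics Subject Classification** 46N10 · 49N15 · 52A41

## 1 Introduction

Fitzpatrick and Simons [8] proved that $(f\vee g)^{**}=f^{**}\vee g^{**}$ on the bidual of a Banach space when $f,g$ are proper, convex, lower semicontinuous and satisfy the condition of Attouch and Brézis [1]. Shorter proofs were found by Zălinescu [13] and by Boţ and Wanka [4]. Both first describe $(f\vee g)^*$, the former by an exact formula and the latter through its epigraph. Other regularity conditions are studied in [3], and a recent application to infinite convex programming is given in [5].

The purpose of this note is to prove the main result of [13], namely its Proposition 7, in full and without computing any conjugate. The idea is as follows. A point of the bidual at which $f^{**}$ and $g^{**}$ are less than $r$ is a weak star limit of points where $f<r$, and also of points where $g<r$. By Mazur's theorem, a point of the first kind and a point of the second kind can be chosen close in norm. The regularity condition then allows us to move both slightly so that they coincide.

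## 2 Notation and preliminary results

Throughout, $X$ is a real normed vector space, regarded as a subspace of $X^{**}$. The topology $w^*:=\sigma(X^{**},X^*)$ induces the weak topology on $X$. A bar without a superscript denotes the norm closure, and $U_Y$ is the closed unit ball of a subspace $Y\subset X$.

We follow the notation of [13]. Thus $\Lambda(X)$ is the class of proper convex functions on $X$, $\Gamma(X)$ consists of its lower semicontinuous (lsc) members, and $\overline f$ is the lsc hull of $f$. We write $f\vee g:=\max\{f,g\}$, $[f<r]:=\{x\in X\mid f(x)<r\}$ and $\Delta_2:=\{(\lambda,\mu)\mid\lambda,\mu\ge0,\ \lambda+\mu=1\}$, and we use the conventions $0\cdot\infty:=\infty$ and $\sup\emptyset:=-\infty$. For $f\in\Lambda(X)$, $x^*\in X^*$ and $z\in X^{**}$, we have $f^*(x^*):=\sup_{x\in X}[\langle x,x^*\rangle-f(x)]$ and

$$f^{**}(z):=\sup_{x^*\in X^*}[\langle x^*,z\rangle-f^*(x^*)]=\sup\{\langle x^*,z\rangle-\gamma\mid x^*\in X^*,\ \gamma\in\mathbb R,\ x^*-\gamma\le f\text{ on }X\}.\tag{1}$$

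Besides Baire's theorem and the separation of a point from a convex set in the plane, we use two textbook consequences of the Hahn–Banach theorem (see, e.g., [12, Chaps. 1, 2]).

* *Mazur's theorem.* The weak closure of a convex subset of $X$ equals its norm closure.
* *The Fenchel–Moreau theorem.* Let $\varphi$ be a proper convex function on a separated locally convex space. If $\varphi$ has a continuous affine minorant, then the supremum of all such minorants is the lsc hull of $\varphi$. Such a minorant exists if this hull is proper, and in particular if $\varphi$ is continuous at a point of its domain.

Let $f\in\Lambda(X)$ have a continuous affine minorant, and extend $f$ by $\infty$ to the space $(X^{**},w^*)$, whose dual is $X^*$. By (1) and the Fenchel–Moreau theorem, $f^{**}$ is the $w^*$-lsc hull of this extension. Hence, for $z\in X^{**}$ and $r\in\mathbb R$,

$$f^{**}(z)<r\ \Longrightarrow\ z\in\overline{[f<r]}^{\,w^*}.\tag{2}$$

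For $f,g\in\Lambda(X)$ with $\operatorname{dom}f\cap\operatorname{dom}g\ne\emptyset$, let $Y$ be the linear (equivalently, affine) hull of $\operatorname{dom}f-\operatorname{dom}g$. The two conditions of [13, Prop. 7] are:

**(a)** $f$ is continuous at some point of $\operatorname{dom}f\cap\operatorname{dom}g$, and $\overline g$ is proper;

**(b)** $X$ is complete, $f,g\in\Gamma(X)$ and $0\in{}^{ic}(\operatorname{dom}f-\operatorname{dom}g)$. The last requirement means that $Y$ is closed and $Y=\bigcup_{t>0}t(\operatorname{dom}f-\operatorname{dom}g)$.

In either case both functions have continuous affine minorants, so (2) applies to both. The only other consequence of (a) or (b) that we need is the following.

**Lemma 1** *Assume (a) or (b). Then there exist bounded sets $C,D\subset X$ and numbers $m\in\mathbb R$, $\delta>0$ such that*

$$f\le m\text{ on }C,\qquad g\le m\text{ on }D,\qquad \delta U_Y\subset C-D.$$

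*Proof* Fix $x_0\in\operatorname{dom}f\cap\operatorname{dom}g$, a continuity point of $f$ in case (a). Take a real number $m>f(x_0)\vee g(x_0)$ and set

$$C:=\{x\in x_0+U_X\mid f(x)\le m\},\qquad D:=\{x\in x_0+U_X\mid g(x)\le m\}.$$

In case (a), $C$ is a neighborhood of $x_0\in D$, and we are done.

In case (b), $C$ and $D$ are closed and convex, and $K:=C-D$ is a convex subset of $Y$ containing $0$. If $u\in\operatorname{dom}f$ and $v\in\operatorname{dom}g$, then for small $t>0$ convexity gives $x_0+t(u-x_0)\in C$ and $x_0+t(v-x_0)\in D$, so $t(u-v)\in K$. Thus $K$ is absorbing in the Banach space $Y$. By Baire's theorem, the closed, convex, symmetric and absorbing set $\overline K\cap(-\overline K)$ contains a ball $V:=2\delta U_Y$ with $\delta>0$. In particular, $V\subset K+\frac12V$.

Given $y\in\delta U_Y$, start from $y_0:=2y$ and write successively $y_{n-1}=c_n-d_n+\frac12y_n$ with $c_n\in C$, $d_n\in D$, $y_n\in V$. Then

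$$y=\sum_{n\ge1}2^{-n}c_n-\sum_{n\ge1}2^{-n}d_n.$$

The two series converge, and their sums lie in $C$ and $D$ respectively, because these sets are bounded, closed and convex and $X$ is complete. □

Lemma 1 is not new. Case (b) is an instance of the Robinson–Ursescu theorem [10, 11], and the proof above is Banach's open mapping argument in the convex series form of Jameson [9]. It is included so that no part of the work is left to a citation.

## 3 The biconjugate of $f\vee g$

The next statement is [13, Prop. 7]. Formula (4) under condition (b) is [8, Th. 6].

**Proposition 1** *Let $f,g\in\Lambda(X)$ have a common point in their domains. Then*

$$(f\vee g)^{**}=\sup_{(\lambda,\mu)\in\Delta_2}(\lambda f+\mu g)^{**}\ \ge\ f^{**}\vee g^{**}.\tag{3}$$

*If in addition (a) or (b) holds, then*

$$(f\vee g)^{**}=f^{**}\vee g^{**}.\tag{4}$$

*Proof* Set $h:=f\vee g$. Since $h\ge f$ and $h\ge g$, we have $h^{**}\ge f^{**}\vee g^{**}$.

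We first prove (4). Let $z\in X^{**}$ and $r\in\mathbb R$ satisfy $f^{**}(z)\vee g^{**}(z)<r$. It suffices to show that $h^{**}(z)\le r$. Fix $x^*\in X^*$ and a real number $s<\langle x^*,z\rangle$, and consider the convex sets

$$A:=\{x\in X\mid f(x)<r,\ \langle x,x^*\rangle>s\},\qquad B:=[g<r].$$

The half-space $\{z'\in X^{**}\mid\langle x^*,z'\rangle>s\}$ is a $w^*$-neighborhood of $z$. So, by (2), $z$ lies in the $w^*$-closures of both $A$ and $B$. Therefore $0=z-z$ lies in the weak closure of $B-A$ and, by Mazur's theorem, in its norm closure.

Take $C,D,m,\delta$ from Lemma 1, and let $\varepsilon>0$. Choose $a\in A$ and $b\in B$ with $\|b-a\|\le\varepsilon\delta$. Since $b-a\in Y$, we can write $b-a=\varepsilon(c-d)$ with $c\in C$ and $d\in D$. This gives a single point

$$x:=\frac{a+\varepsilon c}{1+\varepsilon}=\frac{b+\varepsilon d}{1+\varepsilon}.\tag{5}$$

Using the first expression for $f$ and the second for $g$, we get $(1+\varepsilon)h(x)\le r+\varepsilon m$ by convexity. With $M:=\sup_{u\in C}|\langle u,x^*\rangle|<\infty$, it follows that

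$$h^*(x^*)\ \ge\ \langle x,x^*\rangle-h(x)\ \ge\ \frac{s-r-\varepsilon(M+m)}{1+\varepsilon}.$$

Letting $\varepsilon\downarrow0$ and then $s\uparrow\langle x^*,z\rangle$, we obtain $\langle x^*,z\rangle-h^*(x^*)\le r$. As $x^*$ is arbitrary, $h^{**}(z)\le r$. This proves (4).

It remains to prove the equality in (3), for which neither (a) nor (b) is assumed. We have $\lambda f+\mu g\le h$ for every $(\lambda,\mu)\in\Delta_2$. By (1), it is therefore enough to show that each continuous affine function $\ell\le h$ minorizes some $\lambda f+\mu g$. The set

$$G:=\{(\xi,\eta)\in\mathbb R^2\mid \xi>f(x)-\ell(x)\text{ and }\eta>g(x)-\ell(x)\text{ for some }x\in X\}$$

is nonempty and convex, and it does not contain the origin. Hence there is $(\lambda,\mu)\ne(0,0)$ with $\lambda\xi+\mu\eta\ge0$ on $G$. Since $G+\mathbb R_+^2\subset G$, we have $\lambda,\mu\ge0$, and we may assume that $\lambda+\mu=1$. For $x\in\operatorname{dom}f\cap\operatorname{dom}g$, letting $\xi\downarrow f(x)-\ell(x)$ and $\eta\downarrow g(x)-\ell(x)$ gives $\lambda f(x)+\mu g(x)\ge\ell(x)$. At every other point, $\lambda f+\mu g$ equals $\infty$. □

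Let us compare this with the closest earlier proof. In [13], formula (4) is obtained in three stages:

1. The identity $(f\vee g)^*=\min_{(\lambda,\mu)\in\Delta_2}(\lambda f)^*\,\square\,(\mu g)^*$, where $\square$ denotes infimal convolution, is quoted from [12, Cor. 2.8.13]. It combines a multiplier rule with a duality theorem which, in case (b), is of Attouch–Brézis type and itself rests on a Baire category argument.
2. The biconjugates $(0f)^{**}$ and $(0g)^{**}$ are computed from a separate approximation result [13, Prop. 3].
3. The identity of the first stage is conjugated, and the terms with $\lambda=0$ or $\mu=0$ are disposed of separately.

The proof of (4) above keeps only the category argument (Lemma 1) and the one-function fact (2). The duality theorem, the multipliers, the convolutions and the endpoint cases are all replaced by Mazur's theorem and the identity (5). In particular, (4) is proved independently of (3).

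The individual devices are classical. Passing from weak to norm approximation by convexity is familiar from Day's work on amenability [6]. Corrections of the form (5) underlie Robinson's error bounds [10] and the bounded linear regularity results of Bauschke and Borwein [2]. The separation argument for (3) is that of Fan, Glicksberg and Hoffman [7]. The description of $f^{**}$ behind (2) is standard and is also used in [5]. The contribution of this note is to combine these devices into a direct proof of (4), which we have not seen elsewhere.

## 4 The biconjugate of $f+g$

The same argument gives the known formula for the sum of two functions (compare [13, Prop. 6 (ii)]).

**Proposition 2** *If $f,g\in\Lambda(X)$ satisfy (a) or (b), then $(f+g)^{**}=f^{**}+g^{**}$.*

*Proof* Neither $f^{**}$ nor $g^{**}$ takes the value $-\infty$. Adding continuous affine minorants of $f$ and $g$ in (1) gives $(f+g)^{**}\ge f^{**}+g^{**}$.

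Conversely, let $z\in X^{**}$, and let $r_1>f^{**}(z)$ and $r_2>g^{**}(z)$ be real numbers. Repeat the proof of (4) with $r_1$ in place of $r$ in $A$ and $r_2$ in place of $r$ in $B$. The point (5) satisfies $(1+\varepsilon)(f+g)(x)\le r_1+r_2+2\varepsilon m$, and so

$$(f+g)^*(x^*)\ge\frac{s-r_1-r_2-\varepsilon(M+2m)}{1+\varepsilon}.$$

The same limits yield $(f+g)^{**}(z)\le r_1+r_2$. □
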